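# The lock-in and pull-in ranges of type 2 phase-locked loops under arbitrary switching of the reference frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order type 2 PLL is studied whose reference frequency varies arbitrarily within a band and does not wait for the loop to relock. The phase detector characteristic is odd and piecewise smooth, and it is concave with a single peak on the half-period. This covers the sinusoidal and piecewise-linear cases. The widest band in which a locked loop never slips a cycle is shown to be determined by a unique semistable cycle. The pull-in range, which is infinite for a constant reference frequency, becomes finite and strictly smaller than this lock-in range. Both boundary frequencies are characterized exactly, and they lie between one half of Gardner's engineering estimate and the estimate itself. For the piecewise-linear characteristic, the lock-in frequency is reduced to one scalar equation, and the pull-in frequency is found in closed form when the rising slope is at least as steep as the falling one.

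## 1. Introduction

A phase-locked loop (PLL) keeps a voltage-controlled oscillator (VCO) in step with a reference signal. If the loop filter is proportional-integral, the result is a second-order type 2 PLL, which acquires lock from any initial state for any constant reference frequency [Viterbi, 1966; Kuznetsov et al., 2022]. The acquisition may involve many slipped cycles. Gardner [2005] therefore asked for the range of frequencies within which no cycle is slipped. This lock-in range was defined rigorously in [Leonov et al., 2015; Kuznetsov et al., 2017]. For the piecewise-linear phase detector it was computed exactly in [Kuznetsov et al., 2022], extending a formula of Huque & Stensby [2011].

Kuznetsov et al. [2022] regard the PLL as a switching system, under the customary assumption that synchronization is completed between the switches. A frequency-modulated or hopping reference need not satisfy this assumption. We ask what remains of the lock-in and pull-in ranges when it is dropped and only the band containing the reference frequency is known.

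The answer differs from the classical one in three ways. The lock-in boundary is no longer given by a saddle separatrix. The pull-in range is finite and lies strictly inside the lock-in range, so the usual order of the two is reversed. Finally, Gardner's estimate, which can differ from the classical lock-in frequency by an arbitrarily large factor, is within a factor of two of both new frequencies for all loop parameters.

## 2. Mathematical Model and Phase Plane Analysis

Consider the baseband model with the loop filter $F(s)=\frac{1+s\tau_2}{s\tau_1}$, $\tau_1,\tau_2>0$, and the VCO gain $K_{\rm vco}>0$:

$$
\dot x=v_e(\theta_e),\qquad 
\dot\theta_e=\omega_e^{\rm free}(t)-\frac{K_{\rm vco}}{\tau_1}\big(x+\tau_2v_e(\theta_e)\big). \tag{1}
$$

Here $x$ is the filter state, $\theta_e$ is the phase error, and $\omega_e^{\rm free}$ is the difference between the reference frequency and the free-running frequency of the VCO. The phase detector (PD) characteristic is always assumed to satisfy the following condition.

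**(C)** The function $v_e$ is continuous, odd and $2\pi$-periodic. On $[0,\pi]$ it is concave and attains its maximum, equal to $1$, at a single point $\theta_m$. It is of class $C^2$ on $[0,\theta_m]$ and on $[\theta_m,\pi]$.

Some statements also require that the characteristic rises at least as steeply as it falls.

**(S)** If $0<\theta_1<\theta_m<\theta_2<\pi$ and $v_e(\theta_1)=v_e(\theta_2)$, then $v_e'(\theta_1)\ge|v_e'(\theta_2)|$.

The characteristic $\sin\theta_e$ satisfies both conditions. The piecewise-linear characteristic

$$
v_e(\theta_e)=\begin{cases}k\theta_e,&0\le\theta_e\le\frac1k,\\[1mm] \dfrac{\pi-\theta_e}{\pi-1/k},&\frac1k\le\theta_e\le\pi,\end{cases}\qquad k>\frac1\pi, \tag{2}
$$

satisfies (C). It satisfies (S) if $k\ge\frac2\pi$, and $k=\frac2\pi$ gives the triangular characteristic.

Put $\Omega=\sqrt{K_{\rm vco}/\tau_1}$ and $a=\Omega\tau_2$. We rescale $t$ and $x$ by the factor $\Omega$, write $u=\omega_e^{\rm free}/\Omega$, and drop the index $e$:

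$$
\dot x=v(\theta),\qquad \dot\theta=u(t)-x-av(\theta). \tag{3}
$$

### 2.1. Constant frequency error

For a constant $u$, the variable $\xi=x-u$ satisfies

$$
\dot\xi=v(\theta),\qquad\dot\theta=-\xi-av(\theta). \tag{4}
$$

The equilibrium $(\xi,\theta)=(0,0)$ is asymptotically stable, and $(0,\pi)$ is a saddle. The following objects describe the trajectories of (4) in the strip $0<\theta<\pi$ (see Appendix A.1).

- The stable separatrix of the saddle comes from a point $(-y_l,0)$, and the unstable one goes to a point $(p,0)$. Here $y_l,p>0$.
- For $0<s<y_l$, the trajectory from $(-s,0)$ returns to the line $\theta=0$ at $(P(s),0)$. We put $P(s)=0$ if it tends to the origin without leaving the strip.
- For $\sigma>0$, the trajectory through $(-\sigma,\pi)$ comes from $(-A(\sigma),0)$, and the trajectory through $(\sigma,\pi)$ goes to $(B(\sigma),0)$. We put $A(0)=y_l$ and $B(0)=p$.

In this notation the classical lock-in frequency is $\omega_l=\frac{\Omega}{2}y_l$ [Kuznetsov et al., 2022].

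### 2.2. Switching frequency error

A frequency error is called *$\omega$-admissible* if it is measurable and $|\omega_e^{\rm free}(t)|\le\omega$ for all $t\ge0$. A solution *slips a cycle* if $\sup_{t>0}|\theta_e(t)-\theta_e(0)|\ge2\pi$.

**Definition 1.** The *switched lock-in frequency* $\hat\omega_l$ is the supremum of those $\omega$ for which no $\omega$-admissible frequency error causes cycle slipping, provided that the loop starts in a stable equilibrium corresponding to a constant error from $[-\omega,\omega]$.

**Definition 2.** The *switched pull-in frequency* $\hat\omega_p$ is the supremum of those $\omega$ for which $\theta_e(t)$ is bounded on $t\ge0$ for every initial state and every $\omega$-admissible frequency error.

Thus, below $\hat\omega_p$ only finitely many cycles can be slipped. The proofs show that neither frequency changes if only piecewise constant errors are allowed.

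## 3. The lock-in and pull-in ranges of second-order type 2 analog PLL under arbitrary switching

**Theorem 1.** *Let (C) hold. The function $D(s)=s-P(s)$ has exactly one critical point $s_*$ in $(0,y_l)$. It increases on $(0,s_*)$ and decreases on $(s_*,y_l)$, and $P(s_*)>0$. The switched lock-in frequency of model (1) is*

$$
\hat\omega_l=\frac\Omega2\big(s_*-P(s_*)\big). \tag{5}
$$

The worst input is the relay law $u=w\,\operatorname{sign}\theta$, under which successive half-waves obey $s\mapsto 2w+P(s)$. As $w$ increases to $\hat\omega_l/\Omega$, an attracting and a repelling fixed point of this map merge at $s_*$. Since $s_*<y_l$, the resulting semistable cycle stays away from the saddles.

**Theorem 2.** *Let (C) hold. For every $\sigma>0$ the equation*

$$
A(\sigma+2W)=B(\sigma)+2W \tag{6}
$$

*has a unique positive solution $W(\sigma)$. The switched pull-in frequency of model (1) is*

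$$
\hat\omega_p=\Omega\,\min\Big\{\frac{y_l-p}{2},\ \inf_{\sigma>0}W(\sigma)\Big\}. \tag{7}
$$

*If (S) also holds, then*

$$
\hat\omega_p=\frac\Omega2\,(y_l-p). \tag{8}
$$

For characteristic (2) these quantities can be evaluated. Put

$$
b=\sqrt{\Big|a^2-\frac4k\Big|},\qquad c=\sqrt{a^2+4\Big(\pi-\frac1k\Big)},\qquad q(\eta)=\eta^2+\frac1k-\frac{a^2}4,
$$

$$
I(\eta)=\frac a2\int_\eta^\infty\frac{d\eta'}{q(\eta')}=
\begin{cases}
\dfrac a{2b}\ln\dfrac{2\eta+b}{2\eta-b},& a^2k>4,\ \eta>\frac b2,\\[2mm]
\dfrac a{2\eta},& a^2k=4,\ \eta>0,\\[2mm]
\dfrac ab\Big(\dfrac\pi2-\arctan\dfrac{2\eta}b\Big),& a^2k<4,\ \eta\in\mathbb R .
\end{cases}
$$

**Theorem 3.** *For the piecewise-linear characteristic (2),*

$$
\hat\omega_l=\frac\Omega2\Big(\sqrt{q(\eta_+)}\,e^{I(\eta_+)}-\sqrt{q(\eta_-)}\,e^{-I(\eta_-)}\Big),\qquad
\eta_\pm=\frac c2\,\frac{\cosh c\rho-e^{\mp a\rho}}{\sinh c\rho}, \tag{9}
$$

*where $\rho$ is the unique positive number for which $I(\eta_-)$ is defined and*

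$$
\frac12\ln\frac{q(\eta_+)}{q(\eta_-)}+2a\rho=I(\eta_+)+I(\eta_-). \tag{10}
$$

*If $k\ge\frac2\pi$, then*

$$
\hat\omega_p=\Omega\sqrt\pi\,\sinh I\Big(\frac c2\Big)=\omega_l-\frac{\pi K_{\rm vco}}{4\tau_1\omega_l}. \tag{11}
$$

**Theorem 4.** *Let (C) hold. For all loop parameters,*

$$
\frac12\,\frac{K_{\rm vco}\tau_2}{\tau_1}\ \le\ \hat\omega_p\ <\ \hat\omega_l\ <\ \min\Big\{\omega_l,\ \frac{K_{\rm vco}\tau_2}{\tau_1}\Big\}. \tag{12}
$$

*For a fixed characteristic, both $\hat\omega_p$ and $\hat\omega_l$ are asymptotic to the left-hand side as $a\to\infty$, and $\hat\omega_l/\omega_l\to0$ as $a\to0$.*

*Proof of Theorems 1–4.* See Appendix A. A comparison argument reduces arbitrary inputs to the maps $P$, $A$ and $B$. Concavity of the characteristic then gives the uniqueness of $s_*$. Together with (S), it also gives the inequality $W(\sigma)>\frac12(y_l-p)$. ∎

**Remark 1.** Formula (8) can fail without (S). For characteristic (2), $W(\sigma)\to\frac23a$ as $\sigma\to\infty$ (see the end of Appendix A.4). On the other hand, by Appendix A.6,

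$$
\frac{y_l-p}{2a}\to\frac{\sqrt{\pi k}}2\arcsin\frac1{\sqrt{\pi k}}\qquad(a\to0).
$$

For $k$ close to $\frac1\pi$ this limit is close to $\frac\pi4>\frac23$.

## 4. Conclusions

The lock-in and pull-in ranges of the second-order type 2 PLL have been determined for a reference frequency that varies arbitrarily in a band. The engineering rule $\omega_l\approx K_{\rm vco}\tau_2/\tau_1$ [Gardner, 2005, p. 187] is neither an upper nor a lower bound for the classical lock-in frequency [Kuznetsov et al., 2022]. By (12), under (C) it is a strict upper bound for both switched frequencies, and one half of it is a sharp lower bound.

For illustration, take the parameters used in [Kuznetsov et al., 2022]: $\tau_1=0.0633$, $\tau_2=0.0225$, $K_{\rm vco}=250$, $k=\frac2\pi$. Equation (10) gives $\rho\approx0.41$, and the approximate values are as follows.

| Quantity | Value |
|---|---|
| Gardner's estimate | 88.86 |
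| lock-in frequency $\omega_l$ [Kuznetsov et al., 2022] | 85.27 |
| conservative lock-in frequency [Kuznetsov et al., 2022] | 70.79 |
| switched lock-in frequency (9) | 69.76 |
| switched pull-in frequency (11) | 48.89 |

In this example even the conservative lock-in range is unsafe under repeated switching. Moreover, for $\hat\omega_p<\omega<\hat\omega_l$ a locked loop withstands every admissible input, while a loop started elsewhere can be made to slip forever. No test that begins from lock reveals this regime.

The use of a relay input as the worst disturbance goes back to Bulgakov [1946]. For linear oscillators with bounded forcing, the limit cycle produced by this input is studied in [Aleksandrov et al., 2021]. The closest PLL results known to us are those of Ponomarev et al. [2024, 2026]. They use planar comparison systems to construct, for a given bound on a grid voltage perturbation, invariant sets bounded by bang-bang trajectories. The comparison in Appendix A.2 is of this kind. The contribution of the present work is the determination of the critical amplitudes, the uniqueness of the critical cycle, the global result on pull-in, and the bounds (12). The splitting of the divergence integral in Lemma 3 adapts a technique for Liénard equations from [Rychkov, 1975; Zhang et al., 1992, Ch. IV].

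Switching with a prescribed minimum dwell time and loop filters of higher order are not treated here.

## Appendix A. Proof of Theorems 1–4

We work with system (3) and assume $|u|\le w=\omega/\Omega$. The system is $2\pi$-periodic in $\theta$ and invariant under $(x,\theta,u)\mapsto(-x,-\theta,-u)$, so it suffices to study the strip $0<\theta<\pi$. Put $E=\int_0^\pi v\,d\theta$.

### A.1. Trajectories of system (4)

In the strip $\xi$ increases, and the trajectories are graphs of solutions of

$$
\frac{d\theta}{d\xi}=-\frac{\xi}{v(\theta)}-a. \tag{A.1}
$$

The velocity $y=\dot\theta$ satisfies $\dot y=-v-av'y$, so $\dot y<0$ whenever $y=0$. Hence a trajectory consists of an ascending arc, a descending arc, or the first followed by the second.

Let $\phi=\pi-\theta$, $g(\phi)=v(\pi-\phi)$ and $\phi_m=\pi-\theta_m$. Write $z_+=-\xi$ on ascending arcs and $z_-=\xi$ on descending arcs. Primes on $g$, $z_\pm$ and expressions built from them mean $d/d\phi$. Then

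$$
z_\pm'=\frac g{y_\pm},\qquad y_\pm=z_\pm\mp ag=|\dot\theta|>0. \tag{A.2}
$$

Consider the solutions with $z_\pm(0)=\sigma\ge0$, where $\sigma=0$ stands for the separatrices. They extend to $\phi=\pi$, because they meet no turning point and $z_\pm'\le1$ for $z_\pm\ge a+1$. This defines $A(\sigma)=z_+(\pi)$ and $B(\sigma)=z_-(\pi)$. Both functions are continuous and strictly increasing on $[0,\infty)$, and both exceed $\sigma$. Integration of (A.2) gives

$$
A^2-\sigma^2=2E+2a\int g\,dz_+,\qquad B^2-\sigma^2=2E-2a\int g\,dz_-. \tag{A.3}
$$

In particular $A>B$. The difference $A(\sigma)-\sigma=\int_0^\pi g\,d\phi/y_+$ decreases strictly to zero as $\sigma\to\infty$. Hence (6) has a unique positive solution.

For $0<s<y_l$, the trajectory from $(-s,0)$ is enclosed by the separatrices. It either crosses $\theta=0$ or tends to the origin. The function $P$ is continuous and nondecreasing, and $P(s)\to p$ as $s\to y_l$. Integrating $v\,d\theta=-(\xi+av)\,d\xi$, we get

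$$
\frac{D(s)}2=\frac a{s+P(s)}\int_{-s}^{P(s)}v\,d\xi,\qquad\text{so that}\qquad 0<D(s)<2a. \tag{A.4}
$$

**Linear segment.** Suppose that $g$ has the constant slope $-1/\kappa$ from some point until it vanishes. Put

$$
\eta_\pm=\frac{z_\pm}g\mp\frac a2,\qquad q_\kappa(\eta)=\eta^2+\kappa-\frac{a^2}4,\qquad I_\kappa(\eta)=\frac a2\int_\eta^\infty\frac{d\eta'}{q_\kappa(\eta')}.
$$

Then $g^2q_\kappa(\eta_\pm)=\kappa g^2+y_\pm z_\pm$. In terms of the elapsed time $dt=d\phi/y_\pm$, equation (A.2) gives

$$
\frac{d\eta_\pm}{dt}=\frac{q_\kappa(\eta_\pm)}\kappa,\qquad \frac d{dt}\big(g^2q_\kappa(\eta_\pm)\big)=\pm\frac a\kappa\,g^2q_\kappa(\eta_\pm).
$$

The arc reaches $g=0$ with $z_\pm>0$ exactly when $\eta_\pm$ blows up, that is, when $q_\kappa>0$ on $[\eta_\pm,\infty)$. This always holds if $\eta_\pm>a/2$. The remaining time and the terminal value of $z_\pm$ are then

$$
T_\pm=\frac{2\kappa}a I_\kappa(\eta_\pm),\qquad z_\pm^{\rm end}=g\sqrt{q_\kappa(\eta_\pm)}\;e^{\pm I_\kappa(\eta_\pm)}. \tag{A.5}
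$$

### A.2. Comparison for arbitrary inputs

An *excursion* of a solution of (3) is a maximal interval $(t_0,t_1)$, $t_1\le\infty$, on which $\theta\notin\pi\mathbb Z$ and for which $\theta(t_0)\in\pi\mathbb Z$. Write $x_j=x(t_j)$. Statements about $t_1$ refer to the case $t_1<\infty$.

**Lemma 1.** *An excursion in the strip $0<\theta<\pi$ has the following properties, where $\sigma\ge0$.*

1. *If $\theta(t_0)=0$, then $x_0<w$. If $\theta(t_0)=\pi$, then $x_0\ge-w$. If $\theta(t_1)=0$, then $x_1\ge-w$. If $\theta(t_1)=\pi$, then $x_1\le w$.*
2. *If $\theta(t_0)=0$ and $x_0\ge w-s$ with $0<s<y_l$, then the excursion does not end at $\theta=\pi$, and $x_1\le w+P(s)$.*
3. *If $\theta(t_0)=0$, $\theta(t_1)=\pi$ and $x_0\ge w-A(\sigma)$, then $x_1\ge w-\sigma$.*
4. *If $\theta(t_1)=0$ and $x_0\le w+\sigma$, then $x_1\le w+B(\sigma)$.*

*Proof.* Statement 1 follows from the sign of $\dot\theta$ and the growth of $x$.

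Put $\xi=x-w$. The excursion is a graph over $\xi$, and $d\theta/d\xi\le-\xi/v(\theta)-a$ almost everywhere. The right-hand side is locally Lipschitz in the open strip. Therefore, once the excursion lies below a solution of (A.1), it remains below it as long as both are defined.

For statement 2, compare with the trajectory from $(-s',0)$, where $s<s'<y_l$. For statement 3, compare with the trajectory from $(-A(\sigma'),0)$ to $(-\sigma',\pi)$, where $\sigma'>\sigma$. For statement 4, compare with the trajectory from $(\sigma',\pi)$ to $(B(\sigma'),0)$. In each case, either the excursion is strictly below the chosen trajectory at the beginning of their common interval of $\xi$, or there is no common interval and the bound is immediate. It remains to let $s'\downarrow s$ and $\sigma'\downarrow\sigma$. ∎

Fix $R>w$ and $r\ge w$. An instant with $\theta\in2\pi\mathbb Z$ is called *good* if $|x|\le R$. An instant with $\theta\in\pi+2\pi\mathbb Z$ is called *good* if $|x|\le r$. The other instants with $\theta\in\pi\mathbb Z$ are *bad*.

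**Lemma 2.** *If a good instant is followed by a bad one, then there is a first such bad instant. It is the end of an excursion that starts at a good instant.*

*Proof.* At a bad instant $|x|>w$, so $\theta$ is strictly monotone nearby and the instant ends an excursion. By Lemma 1(1), an excursion from $\pi$ to $\pi$ has $-w\le x_0<x_1\le w$ and cannot end at a bad instant. An excursion from $0$ to $0$ that ends at a bad instant has $x_0<w$ and $x_1>R$, so it lasts at least $R-w$. On a bounded time interval $\dot\theta$ is bounded, so the durations of excursions crossing the strip are also bounded below. Hence a bounded interval contains only finitely many bad instants. ∎

### A.3. Proof of Theorem 1

**Lemma 3.** *The function $D$ has the properties stated in Theorem 1.*

*Proof.* The set where $P>0$ is an interval $(s_0,y_l)$ with $s_0\ge0$, and $D(s)=s$ for $s\le s_0$. On $(s_0,y_l)$ the function $P$ is of class $C^1$, and Liouville's formula gives

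$$
P'(s)=\frac s{P(s)}\exp\Big(-a\int v'(\theta(t))\,dt\Big), \tag{A.6}
$$

where the integral is taken over the half-wave. A corner of $v$ at $\theta_m$ does not affect this formula, since the vector field is continuous and the half-wave meets $\theta=\theta_m$ at most twice.

**Existence of a critical point.** As $s\to y_l$, the time spent near the saddle, where $v'<0$, tends to infinity. The time spent in $\theta<\theta_m$ stays bounded. Thus $P'\to+\infty$ and $D'<0$ near $y_l$.

If $s_0=0$, then $D(0+)=0<D(s)$, so $D'$ takes positive values. If $s_0>0$, fix a small $\varepsilon>0$. The value of $\xi$ at which the descending arc meets $\theta=\varepsilon$ is a $C^1$ function of $s$ near $s_0$. By the variational equation of (A.2), the rest of the arc multiplies its derivative by $\exp(-\int_0^\varepsilon v\,y^{-2}d\theta)$. Here $|y|\le P+av$ and $\int_0^\varepsilon d\theta/v=\infty$. Hence $P'\to0$ as $s\downarrow s_0$, and $D$ is of class $C^1$ across $s_0$ with $D'(s_0)=1$.

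In both cases $D'$ vanishes somewhere in $(s_0,y_l)$. To prove uniqueness, it suffices to show that every critical point $s_*$ is a strict local maximum.

**Splitting of the integral.** Let $\Theta(s)$ be the maximum of $\theta$ on the half-wave, and put $\gamma=D(s_*)/2$. By (A.4) there is $\beta$ with $0<\beta<\min\{\theta_m,\Theta(s_*)\}$ and $av(\beta)=\gamma$. We keep $\gamma$ and $\beta$ fixed and take $s$ near $s_*$.

Put $Z=-\xi-\gamma$. At $\theta=\beta$ we have $Z=y$. Since $Z$ decreases in time, $yZ>0$ on both parts of the half-wave lying in $\theta\le\beta$. On these parts

$$
-av'=\frac d{dt}\ln\frac yZ+\frac{v\,(av-\gamma)}{yZ}.
$$

Substitution into (A.6) gives

$$
P'(s)=\frac{s-\gamma}{P(s)+\gamma}\,e^{H(s)},\qquad
H=\sum\Big[\int_0^\beta\frac{v\,(av-\gamma)}{y^2|Z|}\,d\theta-\int_\beta^{\Theta}\frac{av'}{|y|}\,d\theta\Big], \tag{A.7}
$$

where the sum is over the ascending and the descending arc. At $s_*$ we have $P'=1$ and $s_*-\gamma=P+\gamma$, so $H(s_*)=0$. This forces $\Theta(s_*)>\theta_m$, since otherwise all terms of $H$ would be negative.

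**Monotonicity of $H$.** The half-waves are nested, so at a fixed $\theta$ the values of $|y|$ and $|Z|$ in (A.7) increase with $s$. The negative contributions of $(0,\beta)$ and $(\beta,\theta_m)$ therefore increase strictly.

On $(\theta_m,\Theta)$ take $h=a(1-v)$ as a coordinate and put $h_1=h(\Theta)$. Then $dy/dh=1-\lambda(h)/y$, where $\lambda=v/(a|v'|)$ decreases by concavity. With $h=h_1\nu$ and $|y|=h_1Y(\nu)$, the contribution of each arc is $\int_0^1d\nu/Y$, and

$$
\frac12\frac{d(Y^2)}{d\nu}=\pm Y-\frac{\lambda(h_1\nu)}{h_1},\qquad Y(1)=0.
$$

Let $\tilde Y$ correspond to some $\tilde h_1>h_1$. The quantity $\lambda(h_1\nu)/h_1$ decreases strictly in $h_1$. Hence $Y^2-\tilde Y^2$ has a negative derivative at each of its zeros in $(0,1]$, including $\nu=1$. It follows that $\tilde Y<Y$ on $(0,1)$. Since $h_1$ increases with $s$, this contribution increases as well.

Thus $H$ is strictly increasing near $s_*$. By (A.7),

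$$
\frac d{ds}\Big[(s+P)\big(D(s_*)-D(s)\big)\Big]=\frac d{ds}\Big[(P+\gamma)^2-(s-\gamma)^2\Big]=2(s-\gamma)\big(e^{H}-1\big).
$$

The right-hand side has the sign of $s-s_*$. So $D(s)<D(s_*)$ for $s\ne s_*$ near $s_*$. ∎

**No slipping for $2w\le D(s_*)$.** Take $r=w$ and $R=s_*-w$, so that $R\ge w+P(s_*)>w$. The initial instant, with $\theta=0$ and $|x|\le w$, is good. By Lemma 1(1, 2), an excursion starting on $\theta=0$ at a good instant can end only on $\theta=0$, and only at a good instant.

Suppose that $|\theta|$ reaches $\pi$. The excursion on which this first happens must start at a bad instant. The first bad instant then ends an excursion from $0$ to $0$, which starts at a good instant by Lemma 2. This is a contradiction. Hence $|\theta(t)|<\pi$ for all $t$.

**Slipping for $2w>D(s_*)$.** Choose $w'<w$ with $\varepsilon=2w'-D(s_*)>0$. Start from $(x,\theta)=(-w',0)$ with $u=w'$, and reverse the sign of $u$ at every return to $\theta=0$. Up to symmetry, the $n$th half-wave is the trajectory of (4) from $(-s_n,0)$, where

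$$
s_1=2w',\qquad s_{n+1}=2w'+P(s_n).
$$

As long as $s_n<y_l$, we have $s_{n+1}\ge s_n+\varepsilon$ and $P(s_n)\ge\varepsilon$. In particular, each return takes finite time. At the first $n$ with $s_n\ge y_l$, use the amplitude $w$ in place of $w'$ and keep $u$ constant afterwards. Up to symmetry, the trajectory then starts from $(-A(\sigma),0)$ with some $\sigma>0$, passes through $(-\sigma,\pi)$, and reaches $(-B(\sigma),2\pi)$. A cycle is slipped, and Theorem 1 is proved.

### A.4. Trajectories crossing the strip

**Lemma 4.** *Let $z$ be either $z_+$ with $\sigma=0$, or $z_-$ with $\sigma>0$, and let $y$ be the corresponding $y_\pm$. Then*

$$
Q:=g^2-g'(z-\sigma)y\ge0,\qquad \int g\,dz\ge\frac12\big(z(\pi)-\sigma\big).
$$

*Proof.* On $(\phi_m,\pi)$ the first inequality is obvious. On $(0,\phi_m)$, equation (A.2) gives

$$
Q'=-g''(z-\sigma)y+\frac{\sigma gg'}y\mp\frac{ag'}y\,Q,\qquad Q(0)=0,
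$$

and the first two terms are nonnegative. For $z_+$ this means that $Q'>0$ wherever $Q<0$. For $z_-$ the coefficient of $Q$ is bounded. In both cases $Q\ge0$.

Next,

$$
\Big(\int_0^\phi g\,dz-\frac12g\,(z-\sigma)\Big)'=\frac Q{2y}\ge0,
$$

so the mean of $g$ with respect to $z$ over $(0,\phi_m)$ is at least $\frac12$. On $(\phi_m,\pi)$ the derivative $dg/dz=g'\cdot(z/g\mp a)$ decreases. There $g$ is a concave function of $z$ falling from $1$ to $0$, and its mean is again at least $\frac12$. ∎

**Lemma 5.** *The separatrices satisfy $y_l\,p\le2E$.*

*Proof.* Let $z_\pm$ be the separatrices. Put $X=z_+-z_--ag$ and $\mathcal E(\phi)=\int_0^\phi g$. Then $y_-=z_+-X$ and $y_+=z_-+X$. Wherever $X<0$, Lemma 4 for $z_+$ gives

$$
X'=\frac g{y_+}-\frac g{y_-}-ag'>\frac g{y_+}-\frac g{z_+}-ag'=\frac{aQ}{y_+z_+}\ge0 .
$$

Since $X(0)=0$, it follows that $X\ge0$.

Further, $(z_+z_--2\mathcal E)'=-X(X'+ag')$. The function

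$$
U=z_+z_-+\tfrac12X^2-2\mathcal E
$$

therefore satisfies $U'=-aXg'$ and $U(0)=0$. Consequently $U(\phi_m)\le0$.

Now let $\phi_m<\phi<\pi$, and continue $g$ beyond $\phi$ by a line of slope $-1/\kappa$. In the notation of (A.5) we have $\eta_+\ge\eta_->a/2$, because $\eta_+-\eta_-=X/g$. The product of the terminal values is

$$
\Pi=g^2\sqrt{q_+q_-}\;e^{-J},\qquad q_\pm=q_\kappa(\eta_\pm),\qquad J=\frac a2\int_{\eta_-}^{\eta_+}\frac{d\eta}{q_\kappa(\eta)}.
$$

Subtracting twice the area under the continued function, we define

$$
\Psi(\phi,\kappa)=\Pi-2\mathcal E(\phi)-\kappa g^2 .
$$

We claim that $\partial_\kappa\Psi\ge0$. Substitute $\mu=\frac12\ln(q_\kappa(\eta)/q_-)$, which ranges over $[0,\delta]$ with $\delta=\frac12\ln(q_+/q_-)$. The function $j(\mu)=a/(2\eta)$ decreases and takes values in $(0,1)$. We obtain

$$
J=\int_0^\delta j\,d\mu\le\delta,\qquad 
\partial_\kappa\Pi=g^2e^{-J}\Big(\cosh\delta+\int_0^\delta e^{\delta-2\mu}j\,d\mu\Big).
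$$

By Chebyshev's inequality for two decreasing functions, the last integral is at least $J\,\frac{\sinh\delta}\delta\ge\sinh J$. (For $\delta=0$ both sides vanish.) Also $\cosh\delta\ge\cosh J$. Hence $\partial_\kappa\Pi\ge g^2$, which proves the claim.

Expansion for large $\kappa$ gives

$$
\lim_{\kappa\to\infty}\Psi=g^2\Big(\frac{\eta_+^2+\eta_-^2}2-\frac{a^2}4-\frac a2(\eta_+-\eta_-)\Big)-2\mathcal E=U(\phi).
$$

Thus $\Psi(\phi,\kappa)\le U(\phi)$ for all $\kappa>0$.

Finally, take the tangent slope, $\kappa(\phi)=-1/g'(\phi)$. As a function of $(z_+,z_-,g,\mathcal E)$, the quantity $\Psi$ is constant along the linear continuation. For the tangent slope, the derivatives of these four variables at $\phi$ coincide with the true ones. Hence $\partial_\phi\Psi=0$ at $\kappa=\kappa(\phi)$. Since $\kappa(\phi)$ is nonincreasing by concavity, so is $\Psi(\phi,\kappa(\phi))$. Its limit as $\phi\to\pi$ is $y_lp-2E$. Therefore $y_lp-2E\le U(\phi)$ on $(\phi_m,\pi)$, and we let $\phi\downarrow\phi_m$. ∎

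For $\sigma\ge0$ let $z_-(0)=\sigma$, and put

$$
L=B(\sigma)-\sigma,\qquad \Gamma(\sigma)=\frac aL\int g\,dz_- .
$$

By (A.3), $\Gamma$ is continuous and

$$
(B+\Gamma)^2-(\sigma+\Gamma)^2=2E. \tag{A.8}
$$

**Lemma 6.** *For $\sigma>0$ we have $W(\sigma)>\Gamma(\sigma)$. If (S) holds, then $\Gamma$ is nondecreasing.*

*Proof.* Let $z_+(0)=\sigma+2W$, $z_-(0)=\sigma$ and $\Delta=z_+-z_-$. By (6), $\Delta=2W$ at both $\phi=0$ and $\phi=\pi$. Subtracting the identities (A.3), we get

$$
2WL=a\int g\,d(z_++z_-)=2\Gamma L+a\int g\,d\Delta. \tag{A.9}
$$

We have $2ag=\Delta+y_--y_+$ and $\int\Delta\,d\Delta=0$. Hence

$$
2a\int g\,d\Delta=\int_0^\pi\frac{g\,(y_--y_+)^2}{y_+y_-}\,d\phi>0,
$$

which proves the first statement.

For the second, put $Z=z_-+\Gamma$ and $G=ag-\Gamma$, so that $y_-=Z+G$. Differentiation of (A.8) shows that $d\Gamma/d\sigma\ge0$ if and only if $dB/d\sigma\le(\sigma+\Gamma)/(B+\Gamma)$. The variational equation of (A.2) gives $dB/d\sigma=\exp(-\int dZ/y_-)$. So we must show that $\int dZ/y_-\ge\int dZ/Z$. Since $1/y_-\ge1/Z-G/Z^2$, it suffices to prove that

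$$
\int G\,Z^{-2}\,dZ\le0. \tag{A.10}
$$

For $0\le h<1$ let $\phi_1<\phi_m<\phi_2$ be the points where $g=h$. Let $Z_i(h)$ and $y_i(h)$ be the values of $Z$ and $y_-$ at these points. Then $Z_1<Z_2$ and $y_1<y_2$. Condition (S) means that $g'(\phi_1)\le|g'(\phi_2)|$. Therefore

$$
\frac d{dh}\ln(Z_1Z_2)=\frac h{g'(\phi_1)\,y_1Z_1}-\frac h{|g'(\phi_2)|\,y_2Z_2}\ge0 .
$$

Integrating over the level sets of $g$, we obtain

$$
a\int\frac{g\,dZ}{Z^2}=a\int_0^1\frac{Z_2-Z_1}{Z_1Z_2}\,dh\le\frac{a\int_0^1(Z_2-Z_1)\,dh}{Z_1(0)Z_2(0)}=\frac{\Gamma L}{Z_1(0)Z_2(0)}=\Gamma\int\frac{dZ}{Z^2}.
$$

This is (A.10). ∎

The first equality in (A.9) also shows that $W<a$. Hence $dz_\pm=g\,d\phi/(\sigma+O(1))$ for large $\sigma$, and $W(\sigma)\to a\int_0^\pi v^2d\theta\big/\int_0^\pi v\,d\theta$ as $\sigma\to\infty$. This limit was used in Remark 1.

### A.5. Proof of Theorem 2

Put $w_h=\frac12(y_l-p)$ and $w_*=\min\{w_h,\inf W\}$.

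**Boundedness for $w<w_*$.** In this case

$$
p+2w<y_l,\qquad B(\sigma)+2w<A(\sigma+2w)\quad\text{for all }\sigma>0. \tag{A.11}
$$

Define $\sigma_0>0$ by $B(\sigma_0)+2w=y_l$. For $\sigma\ge0$, call an instant *$\sigma$-good* if it is good for $r=w+\sigma$ and $R=w+B(\sigma)$.

Consider an excursion that starts at a $\sigma$-good instant. If it ends on $\theta=0$, then it ends at a $\sigma$-good instant by Lemma 1(1, 4). The same holds for an excursion from $\pi$ to $\pi$, by Lemma 1(1). An excursion from $0$ to $\pi$ has $x_0\ge w-(B(\sigma)+2w)$. By Lemma 1(2), it is possible only if $\sigma\ge\sigma_0$. By Lemma 1(1, 3), it ends at a $\Phi(\sigma)$-good instant, where

$$
\Phi(\sigma)=\max\big\{0,\ A^{-1}(B(\sigma)+2w)-2w\big\}.
$$

Inequality (A.11) gives $\Phi(\sigma)<\sigma$. Lemma 2 now shows that a $\sigma$-good instant is followed only by $\sigma$-good instants. Moreover, each excursion from an even to an odd multiple of $\pi$ replaces $\sigma$ by $\Phi(\sigma)$.

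If $\theta$ never meets $\pi\mathbb Z$, it is bounded. Otherwise, the first instant at which it does so is $\sigma_1$-good for some $\sigma_1\ge\sigma_0$. The continuous function $\sigma-\Phi(\sigma)$ has a positive minimum on $[\sigma_0,\sigma_1]$. Hence there are only finitely many excursions from even to odd multiples of $\pi$, and $\theta$ is bounded.

**Perpetual slipping for $w>W(\sigma)$.** Write $W=W(\sigma)$ and start from $(x,\theta)=(W+\sigma,\pi)$ with $u=W$. The solution reaches $(W+B(\sigma),0)$. Then switch to $u=-W$. By (6) and symmetry, the solution reaches $(W+\sigma,-\pi)$. Periodic repetition gives $\theta\to-\infty$.

**Perpetual slipping for $w>w_h$.** It suffices to steer any state $(x_0,\pi)$ with $x_0>-w$ to a state $(x_1,-\pi)$ with $x_1>-w$. We first reach the line $\theta=0$ with $x>w_h+p$.

If $x_0>w_h$, the input $u=w_h$ does this. If $x_0\le w_h$, fix $w'\in(w_h,w)$ and apply $u=-w$ until $\theta=\pi-\varepsilon$, with $\varepsilon$ small. Then apply the ramp $u=x+av(\pi-\varepsilon)$, which keeps $\theta$ constant, until $x$ has grown to $w'$. The ramp is admissible for small $\varepsilon$. Then apply $u=w_h$. For small $\varepsilon$ the point $(\xi,\theta)=(w'-w_h,\pi-\varepsilon)$ lies to the right of the unstable separatrix, so the solution reaches $\theta=0$ with $x>w_h+p$. This condition is open, so the ramp may be replaced by a piecewise constant approximation.

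Now put $u=-w$. Then $\xi=x+w>2w_h+p=y_l$. By symmetry the solution reaches $\theta=-\pi$ with $\xi>0$, that is, with $x>-w$. Repetition gives $\theta\to-\infty$, and (7) is proved.

**Formula (8).** Under (S), Lemma 6, identity (A.8) and Lemma 5 give

$$
W(\sigma)>\Gamma(\sigma)\ge\Gamma(0)=\frac{2E-p^2}{2p}\ge\frac{y_l-p}2 .
$$

Hence $w_*=w_h$, and Theorem 2 is proved.

### A.6. Proof of Theorem 3

By the proof of Lemma 3, the critical half-wave enters the domain $\theta>\frac1k$. Put $\ell=\pi-\frac1k$. In this domain $v=(\pi-\theta)/\ell$ satisfies $\ell\ddot v=a\dot v+v$.

For every $\rho>0$ there is exactly one solution with $v(0)=v(2\ell\rho)=1$, namely

$$
v(t)=e^{\frac{at}{2\ell}}\Big(\cosh\frac{ct}{2\ell}+\frac{e^{-a\rho}-\cosh c\rho}{\sinh c\rho}\,\sinh\frac{ct}{2\ell}\Big).
$$

By the maximum principle, $0<v<1$ between the end points. Thus $\rho\in(0,\infty)$ parametrizes, one-to-one, the half-waves that enter the domain. We have $y=-\ell\dot v$. The values of $|y|+\frac a2$ at the entrance and of $|y|-\frac a2$ at the exit are the numbers $\eta_+$ and $\eta_-$ in (9).

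Apply (A.5) with $g=1$ and $\kappa=\frac1k$. It shows that $P>0$ exactly when $I(\eta_-)$ is defined, and that in this case

$$
s=\sqrt{q(\eta_+)}\,e^{I(\eta_+)},\qquad P=\sqrt{q(\eta_-)}\,e^{-I(\eta_-)},\qquad a\int v'\,dt=2I(\eta_+)+2I(\eta_-)-2a\rho .
$$

By (A.6), the condition $P'(s)=1$ is equation (10). Theorem 1 gives the existence and uniqueness of its solution, and formula (9).

The separatrices are straight lines in the domain $\theta>\frac1k$ and correspond to $\eta_+=\eta_-=\frac c2$. Since $q(\frac c2)=\pi$, formula (A.5) gives

$$
y_l=\sqrt\pi\,e^{I(c/2)},\qquad p=\sqrt\pi\,e^{-I(c/2)}
$$

for every $k>\frac1\pi$. The first expression is the result of [Kuznetsov et al., 2022]. For $k\ge\frac2\pi$, substitution into (8) yields (11).

### A.7. Proof of Theorem 4

By Theorems 1 and 2,

$$
2w_*\le y_l-p=\lim_{s\to y_l}D(s)<D(s_*)<y_l,
$$

and $D(s_*)<2a$ by (A.4). Since $\Omega a=K_{\rm vco}\tau_2/\tau_1$, this gives the strict inequalities in (12).

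Lemmas 4 and 6 give $W(\sigma)>\Gamma(\sigma)\ge\frac a2$ for $\sigma>0$. By continuity, $\Gamma(0)\ge\frac a2$. Together with (A.3) and Lemma 4 for $z_+$, this yields

$$
y_l^2-2E\ge a\,y_l,\qquad 2E-p^2\ge a\,p .
$$

Adding these inequalities, we obtain $y_l-p\ge a$. Hence $w_*\ge\frac a2$, which is the lower bound in (12).

Finally, (A.2) gives $(z_+-a)z_+'\le g$, so that $y_l\le a+\sqrt{2E}$. Combined with (12), this proves the assertion for $a\to\infty$. Also $y_l>\sqrt{2E}$ by (A.3), so $\hat\omega_l/\omega_l<2a/\sqrt{2E}$, which tends to zero as $a\to0$. Theorem 4 is proved. ∎
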